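# Power-Law Penalties in the Generalized BIC for Noncompact Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

The generalized Bayesian Information Criterion (BIC) has a logarithmic penalty, which Lin computed from fiber ideals for models factoring through regular models. We determine how far this extends to noncompact parameter spaces, for semialgebraic submodels of regular exponential families with priors $\phi e^{-R}$, where $\phi$ and $R$ are semialgebraic. The penalty acquires a finite sum of powers of the sample size $N$. Every such sum with rational exponents in $(0,1)$ and positive leading coefficient occurs. For Gaussian mixed-graph models with a normal–inverse-Wishart prior, the penalty has order $\sqrt N$ on an open set of covariance matrices for a graph with four vertices. For larger graphs it can exceed $N^{1-\varepsilon}$, even though the sample covariance matrix lies in the model almost surely.

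## 1 Introduction

Let $Z(N)$ be the marginal likelihood of a sample of size $N$, and let $L_0$ be the supremum of the likelihood. We call $\log L_0-\log Z(N)$ the *penalty*. For a regular model with $d$ parameters, the BIC [11] approximates it by $\frac d2\log N$. For singular models, Watanabe [15] replaced this by

$$\lambda\log N-(\theta-1)\log\log N. \tag{1}$$

Lin [7] studied models that factor through a regular model by a map $u:\Omega\to U$. When the maximum likelihood estimate $\hat u\in U$ lies in $u(\Omega)$, he identified $(2\lambda,\theta)$ with the real log canonical threshold (RLCT) of the fiber ideal $\langle u(\omega)-\hat u\rangle$.

Lin's argument is local. It gives a global result when $\Omega$ is compact, as is assumed in [8, 15]. However, the Gaussian mixed-graph models that motivate [7] have unbounded parameter spaces, and their images need not be closed.

In this paper, we find out what survives without compactness. We assume that the regular model is an exponential family and that $u$ is analytic and semialgebraic. For priors $\phi e^{-R}$ with $\phi$ and $R$ semialgebraic, we prove that at every $\hat u$ the penalty is

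$$P(N)+\lambda\log N-(\theta-1)\log\log N+O(1),\qquad P(N)=\sum_{i=1}^r a_iN^{\gamma_i}, \tag{2}$$

with rational exponents $0<\gamma_i<1$. For a normal prior on $\Omega=\mathbb R^d$, the sum $P$ vanishes exactly when the supremum $L_0$ is attained. If $P\ne0$, then any criterion with a logarithmic penalty, such as the singular BIC [5], is off by a power of $N$. We also treat random samples. At a true distribution in the closure of the model with $P\neq0$, the fluctuations have exact order $N^{\gamma_1/2}$.

Three results show that these statements are sharp.

- If $\hat u\in u(\Omega)$ and the prior has light tails, Lin's formula holds. For a positive, continuous, radially nonincreasing prior on $\mathbb R^d$ with $d\ge2$, it holds for all polynomial models if and only if the prior has all moments.
- Every expression (2) with $a_1>0$ at the leading exponent, $\lambda$ rational and $\theta$ a positive integer is the penalty of a polynomial model with a standard normal prior. In particular, $\lambda$ can be negative.
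- Power-law penalties occur for mixed graphs with a normal–inverse-Wishart prior. A graph with four vertices has penalty of order $\sqrt N$ on an open set of data. A graph with $2n+3$ vertices has a true distribution with penalty of order $N^{n/(n+2)}$, although the fiber over $\hat u$ is almost surely nonempty and smooth.

Some ingredients are familiar. The passage from small-ball probabilities to the leading term of $P$ is that of de Bruijn's Tauberian theorem [1, §4.12]. The function $D$ that we use for it is an analogue of the decentering term of van der Vaart and van Zanten [14]. Expansions of the shape (2) are classical for linear differential equations at irregular singular points [13]. De Silva and Lim [4] showed that best approximations from a nonclosed model can fail to exist on open sets. Watanabe [16] found a power-law learning curve in a misspecified model, but there the cause is the fluctuation of the likelihood at a degenerate optimum. We know of no earlier version of (2) for singular statistical models.

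## 2 Laplace Integrals over Noncompact Sets

In this section, we find the asymptotics of Laplace integrals whose mass may escape to infinity. We write $A\asymp B$ if $A/B$ is bounded above and below by positive constants.

By *subanalytic* we mean globally subanalytic [6]. This class contains the semialgebraic functions and the restrictions of analytic functions to compact boxes. It is closed under composition and under taking infima over some of the variables. A subanalytic function is analytic outside a closed null set. A function is *constructible* if it is a polynomial in subanalytic functions and logarithms of positive subanalytic functions. We use two published theorems.

**Integration** [2, 3]. If $g(z,\omega)$ is subanalytic and integrable in $\omega$ for every $z$, then $\int g(z,\omega)\,d\omega$ is constructible.

**Preparation** [9, 10]. Let finitely many subanalytic functions of $(z,N)\in X\times(1,\infty)$ be given. Then $X$ has a finite subanalytic partition with the following property. Over each piece there is a subanalytic $n(z)\ge1$ such that, for $N>n(z)$, each function is identically zero or has the form

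$$c(z)\,N^\alpha\,W\big(c_1(z),\dots,c_m(z),(n(z)/N)^{1/p}\big). \tag{3}$$

Here $\alpha$ is rational, $p$ is a positive integer, $c$ is subanalytic and nowhere zero, and the $c_i$ are bounded and subanalytic. The function $W$ is analytic and positive near the closure of the range of its arguments.

This is the part of the preparation theorem that concerns large $N$. In particular, a subanalytic function of one variable has a convergent Puiseux expansion at infinity.

Below, $\mathcal T$ is either an open box or a single point. In the second case, statements about almost every $t_0\in\mathcal T$ have no exceptions.

**Lemma 2.1.** *Let $G(t,N,s)$ be positive and constructible on $\mathcal T\times(1,\infty)^2$. For almost every $t_0$, there are a rational $\lambda$, an integer $\theta\ge1$ and constants $C,M,s_0$ such that, for all $t$ near $t_0$,*

*(i) $G(t,N,s)\le Cs^MN^{-\lambda}(\log N)^{\theta-1}$ when $s\ge s_0$ and $N\ge s^M$;*

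*(ii) $G(t,N,s_0)\ge C^{-1}N^{-\lambda}(\log N)^{\theta-1}$ when $N\ge C$.*

*Proof.* Prepare the subanalytic functions that occur in $G$ with respect to $N$, taking $z=(t,s)$. Then prepare the resulting functions $c,c_i,n$, and the indicator functions of the pieces, with respect to $s$. Almost every $t_0$ is interior to a piece of the second partition, and the resulting functions of $t$ are analytic there. Fix such a $t_0$.

For $t$ near $t_0$ and $s$ large, $(t,s)$ lies in a single piece of the first partition. Each nonzero function among $c,c_i,n$ is a rational power of $s$ times a nonvanishing analytic function of $(t,s^{-1/p})$. For the bounded functions $c_i$, this power is not positive. Choose an integer $M_0\geq 1$ with $n(t,s)\le s^{M_0}$ for large $s$, and put

$$x=s^{-1/p},\qquad y=(s^{M_0}/N)^{1/p}.$$

After we replace $p$ by a multiple, each nonzero function (3) is a Laurent monomial in $x,y$ times a function that is analytic and nonzero at $(t,x,y)=(t_0,0,0)$. If it is positive, its logarithm is an analytic function plus a linear combination of $\log s$ and $\log N$. Factoring out the largest possible power of $y$, we obtain a finite sum

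$$G=N^{-\lambda}s^{\alpha}\sum_{i,j}g_{ij}(t,x,y)(\log s)^i(\log N)^j,$$

where the $g_{ij}$ are analytic and some $g_{ij}(t,x,0)$ is not identically zero. Let $\theta-1$ be the largest $j$ for which this happens.

The terms with $j\ge\theta$ are divisible by $y$, and $y\le N^{-1/(2p)}$ when $N\ge s^{2M_0}$. This proves (i). For fixed large $s$, it also shows that $G/(N^{-\lambda}(\log N)^{\theta-1})$ converges, uniformly in $t$, to

$$g(t,s)=s^\alpha\sum_i g_{i,\theta-1}(t,s^{-1/p},0)(\log s)^i.$$

For a suitable $t$ this sum has a nonzero term, and its nonzero terms have distinct orders of growth in $s$. So we can choose a large $s_0$ with $g(\cdot,s_0)\not\equiv0$. This function is analytic and nonnegative, hence positive outside a null set. Near any point where it is positive, (ii) holds. □

Now let $\Omega\subset\mathbb R^d$ be open and semialgebraic. A probability density on $\Omega$ is of *semialgebraic type* if

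$$\varphi=\phi\,e^{-R},\qquad \phi>0,\quad R\ge0,$$

where $\phi$ and $R$ are continuous and semialgebraic. Examples are the normal, Laplace, Student, gamma, Dirichlet, Wishart and inverse Wishart densities with rational shape parameters, and products of these.

**Proposition 2.2.** *Let $\varphi$ be of semialgebraic type. Let $E(t,N,\omega)$ be subanalytic and continuous in $\omega$, with $|E|\le N$. Put $V(t,N)=\inf_\omega(E+R)$. For almost every $t_0$, there are a rational $\lambda$ and an integer $\theta\geq1$ such that, uniformly for $t$ near $t_0$,*

$$-\log\int_\Omega e^{-E}\varphi\,d\omega=V(t,N)+\lambda\log N-(\theta-1)\log\log N+O(1).$$

*Moreover, $V(t,N)=\sum_i a_i(t)N^{\gamma_i}+O(1)$, where the sum is finite, the $\gamma_i$ are positive rationals and the $a_i$ are analytic.*

*Proof.* The last statement follows by preparing $V$ and expanding $W$ in its last argument. For the first, let

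$$G(t,N,s)=\int_{\{E+R\le V+s\}}\phi\,d\omega,\qquad G_0(r)=\int_{\{R\le r\}}\phi\,d\omega .$$

We have $G_0(r)\le e^r$, so $G_0$ is finite and therefore constructible. It follows that $G_0$ has at most polynomial growth. Since $|E|\le N$,

$$0<G(t,N,s)\le G_0(2N+s+\inf R). \tag{4}$$

Thus $G$ is finite and constructible, and Lemma 2.1 applies. By Fubini's theorem,

$$\int_\Omega e^{-E}\varphi\,d\omega=e^{-V}\int_0^\infty e^{-s}G(t,N,s)\,ds.$$

The function $G$ is nondecreasing in $s$. So (ii) bounds the last integral below by a multiple of $N^{-\lambda}(\log N)^{\theta-1}$, and (i) gives a matching upper bound for the range $s\le N^{1/M}$. By (4), the range $s>N^{1/M}$ contributes less than any power of $N$. □

## 3 Factoring through Exponential Families

In this section, we prove the expansion (2) and decide when it reduces to Lin's formula. Let $\mathcal M_1$ be a minimal exponential family

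$$p(x|u)=h(x)\exp\{\eta(u)^TT(x)-A(\eta(u))\},\qquad u\in U,$$

whose natural parameter space is open. Here $U\subset\mathbb R^k$ is open, and $\eta$ is an analytic diffeomorphism from $U$ onto the natural parameter space.

The Kullback–Leibler distance $K(\hat u\|u)$ is analytic on $U\times U$. As a function of $\eta$, it is convex with positive definite Hessian, and it tends to infinity at the boundary of its domain and as $|\eta|\to\infty$. Its sublevel sets are therefore compact in $U$, locally uniformly in $\hat u$.

Let $\mathcal M_2$ factor through $\mathcal M_1$ by an analytic semialgebraic map $u:\Omega\to U$ that is not constant on any component of $\Omega$. Suppose the data have maximum likelihood estimate $\hat u\in U$ in $\mathcal M_1$. As observed in [7], the likelihood is then proportional to $e^{-NK(\hat u\|u)}$. So the penalty of $\mathcal M_2$ is exactly

$$F(N,\hat u)=-\log\int_\Omega e^{-Nf}\varphi\,d\omega,\qquad f(\omega)=K(\hat u\|u(\omega))-\inf_{\omega'\in\Omega} K(\hat u\|u(\omega')).$$

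For a prior of semialgebraic type, define the cost of an $\varepsilon$-optimal fit by

$$D(\varepsilon)=\inf\{R(\omega)\mid f(\omega)\le\varepsilon\},\qquad 0<\varepsilon<1.$$

We call the prior *confining* if $\{\omega\in\Omega\mid u(\omega)\in B,\ R(\omega)\le s\}$ is compact for all compact $B\subset U$ and all $s$. A normal prior on $\Omega=\mathbb R^d$ is confining.

**Theorem 3.1.** *Let $\varphi$ be of semialgebraic type and let $\hat u\in U$. As $N\to\infty$,*

$$F(N,\hat u)=P(N)+\lambda\log N-(\theta-1)\log\log N+O(1),$$

*where $\lambda$ is rational and $\theta$ is a positive integer. Moreover:*

*(a) If $D$ is bounded, then $P=0$. Otherwise $D(\varepsilon)\sim b\varepsilon^{-\kappa}$ as $\varepsilon\to0$, with $b>0$ and $\kappa>0$ rational. In that case $P(N)=\sum_{i=1}^ra_iN^{\gamma_i}$ with rational exponents $\gamma_1>\dots>\gamma_r>0$, and*

$$\gamma_1=\frac{\kappa}{1+\kappa},\qquad a_1=\Big(1+\frac1\kappa\Big)(\kappa b)^{1/(1+\kappa)}. \tag{5}$$

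*(b) If $\varphi$ is confining, then $P=0$ if and only if the likelihood attains its supremum on $\Omega$.*

*(c) For almost every $u_0\in U$, the expansion is uniform for $\hat u$ near $u_0$, with constant $\gamma_i,\lambda,\theta$ and with nonvanishing analytic coefficients $a_i(\hat u)$.*

*Proof.* Let $\mathcal T$ be the point $\hat u$ or, for (c), a box with compact closure in $U$. The sublevel sets of $K$ are compact, so $\min(f,1)$ is subanalytic on $\mathcal T\times\Omega$. Apply Proposition 2.2 with $E=N\min(f,1)$.

For $0<\varepsilon<1$ we have $V\le N\varepsilon+D(\varepsilon)$. Hence $V=o(N)$ at every point of $\mathcal T$, and only exponents $\gamma_i<1$ occur. Replacing $Nf$ by $E$ changes the integral by at most $e^{-N}$, which is therefore negligible. This proves the expansion. It also proves (c), once we discard the coefficients that vanish identically and remove the zero sets of the others.

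Points with $f\ge1$ do not affect $V$ when $N$ is large, so

$$V=\inf_{0<\varepsilon<1}\big(N\varepsilon+D(\varepsilon)\big).$$

If $D$ is bounded, so is $V$. Otherwise, the Puiseux expansion of $D$ gives $D\sim b\varepsilon^{-\kappa}$. Minimizing $N\varepsilon+b\varepsilon^{-\kappa}$ then gives (5).

If $f$ has a zero, then $D$ is bounded. Conversely, if $D$ is bounded, there is a sequence along which $f\to0$ and $R$ is bounded. For a confining prior it has a limit point in $\Omega$, which is a zero of $f$. This proves (b). □

Next, we identify $(\lambda,\theta)$ when the fiber is nonempty. Recall that the local threshold $\mathrm{RLCT}_\omega\langle u-\hat u\rangle$ equals $(2\lambda,\theta)$ when, in all small balls around $\omega$, the set $\{|u-\hat u|^2\le\varepsilon\}$ has volume $\asymp\varepsilon^\lambda|\log\varepsilon|^{\theta-1}$ [15, §7.1]. Pairs are ordered so that a larger volume means a smaller pair. As in [7, §2], the threshold of the fiber ideal is computed as the minimum of the local thresholds.

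Let $\rho(\omega)=1+|\omega|+1/\mathrm{dist}(\omega,\mathbb R^d\setminus\Omega)$, which has compact sublevel sets in $\Omega$. We say that a positive continuous prior has *light tails* if $\rho^m\varphi$ is bounded on $u^{-1}(B)$ for every $m$ and every compact $B\subset U$.

Confining priors have light tails. Indeed, we may take $B$ to be a finite union of boxes and $m$ to be an integer. The maximum of $\rho^m\phi$ on $\{u\in B,\ R\le s\}$ is then a semialgebraic function of $s$, so it grows at most polynomially.

**Theorem 3.2.** *Let $\varphi$ be a positive continuous prior with light tails, and let $\hat u\in U$.*

*(a) If $\hat u\in u(\Omega)$, then $F(N,\hat u)=\lambda\log N-(\theta-1)\log\log N+O(1)$, where*

$$(2\lambda,\theta)=\min_{\omega\in u^{-1}(\hat u)}\mathrm{RLCT}_\omega\langle u-\hat u\rangle .$$

*In particular, this minimum is attained.*

*(b) If $\hat u$ lies in the closure of $u(\Omega)$ but not in $u(\Omega)$, then $F(N,\hat u)/\log N\to\infty$.*

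*Proof.* Let $\Pi(\varepsilon)$ be the prior mass of $\{|u-\hat u|^2\le\varepsilon\}$. In both cases $f=K(\hat u\|u)$. This is comparable to $|u-\hat u|^2$ for $u$ near $\hat u$, and it is bounded away from zero elsewhere. So it suffices to show that $\Pi(\varepsilon)\asymp\varepsilon^\lambda|\log\varepsilon|^{\theta-1}$ in (a), and that $\Pi(\varepsilon)=O(\varepsilon^m)$ for all $m$ in (b). Since the tails are light,

$$\int_{\{u\in B,\ \rho>s\}}\varphi\,d\omega=O(s^{-m})\quad\text{for all }m. \tag{6}$$

For (a), fix $\omega_0$ in the fiber, and let $\Omega_s=\{\rho\le\rho(\omega_0)+s\}$. Apply Lemma 2.1 to

$$G(N,s)=\mathrm{vol}\{\omega\in\Omega_s\mid|u(\omega)-\hat u|^2\le1/N\}.$$

By monotonicity, $G(N,s)\asymp N^{-\lambda}(\log N)^{\theta-1}$ for each fixed $s\ge s_0$. Every small ball lies in some $\Omega_s$, so no local threshold is smaller than $(2\lambda,\theta)$. Finitely many small balls cover the part of the fiber in $\Omega_{s_0}$, so some local threshold equals $(2\lambda,\theta)$.

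Clearly $\Pi(1/N)\ge cG(N,s_0)$ for some $c>0$. For the upper bound, cut $\Omega$ into the shells $\Omega_{s}\setminus\Omega_{s/2}$ with $s=2^is_0$. On such a shell, $\varphi=O(s^{-M-1})$ wherever $u$ is near $\hat u$. By Lemma 2.1(i), the set $\Omega_{s_0}$ and the shells with $s\le N^{1/M}$ together contribute $O(N^{-\lambda}(\log N)^{\theta-1})$. The rest is negligible by (6).

For (b), the minimum of $\rho$ on $\{|u-\hat u|^2\le\varepsilon\}$ is a semialgebraic function of $\varepsilon$. It tends to infinity as $\varepsilon\to0$, because the fiber is empty. It therefore exceeds a fixed positive power of $1/\varepsilon$, and (6) applies. □

## 4 Random Samples

So far $\hat u$ has been fixed. We now let $\hat u_N$ be the estimate in $\mathcal M_1$ from $N$ independent samples of $p(x|u_0)$. In this section, $P,\lambda,\theta$ are the quantities that Theorem 3.1 attaches to $u_0$, and $\gamma=\gamma_1$.

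**Theorem 4.1.** *Let $\varphi$ be of semialgebraic type.*

*(a) For almost every $u_0\in U$, almost surely*

$$F(N,\hat u_N)=\sum_ia_i(\hat u_N)N^{\gamma_i}+\lambda\log N-(\theta-1)\log\log N+O(1).$$

*(b) Let $u_0\in U$ be any point in the closure of $u(\Omega)$. If $P=0$, then $F(N,\hat u_N)$ equals (1) up to $O_p(1)$. If $P\ne0$, then*

$$N^{-\gamma/2}\big(F(N,\hat u_N)-P(N)\big)$$

*converges in distribution to a nonconstant random variable.*

*Proof.* Part (a) follows from Theorem 3.1(c), since $\hat u_N\to u_0$ almost surely.

For (b), write $K=K(u_0\|u(\omega))$, $\Delta=\eta(u(\omega))-\eta(u_0)$ and $F(N)=F(N,u_0)$. Let $\xi_N=N^{-1/2}\sum_i(T(x_i)-\mathbb ET)$, which converges in distribution to a nondegenerate normal vector. The log likelihood ratio against $u_0$ is $-NK+\sqrt N\xi_N^T\Delta$. Put

$$\Psi_N(\xi)=\log\int_\Omega e^{-NK+\sqrt N\xi^T\Delta}\varphi\,d\omega,$$

so that $\Psi_N(0)=-F(N)$.

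Convexity gives $|\Delta|\le C(\sqrt K+K)$. Hence, for $0<\delta\le\frac12$ and $|\xi|\le c\delta\sqrt N$ with $c$ small,

$$\sqrt N\,|\xi^T\Delta|\le\delta NK+C'|\xi|^2/\delta. \tag{7}$$

It follows that the supremum of the log likelihood ratio is $O_p(1)$. It is nonnegative because $u_0$ is in the closure of $u(\Omega)$. Therefore

$$F(N,\hat u_N)=-\Psi_N(\xi_N)+O_p(1).$$

Inequality (7) also gives

$$-F((1+\delta)N)-C'|\xi|^2/\delta\ \le\ \Psi_N(\xi)\ \le\ -F((1-\delta)N)+C'|\xi|^2/\delta.$$

If $P=0$, we take $\delta=\frac12$ and are done. If $P\neq0$, we take $\delta=N^{-\gamma/2}$. This shows that the convex functions

$$\psi_N(\xi)=N^{-\gamma/2}\big(\Psi_N(\xi)-\Psi_N(0)\big)$$

are uniformly bounded on each compact set for large $N$.

Fix $\xi$, and let $E=\min(NK-\sqrt N\xi^T\Delta,\,N)$. For large $N$, (7) shows that $|E|\le N$, and that $E=N$ unless $K\le3$. So $E$ is subanalytic. The truncation at $N$ is again negligible, and Proposition 2.2 gives

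$$\psi_N(\xi)=N^{-\gamma/2}\big(V_0(N)-V_\xi(N)\big)+o(1),\qquad V_\xi=\inf_\omega(E+R).$$

A bounded subanalytic function of $N$ has a limit. So $\psi_N$ converges pointwise to a convex function $\psi$, and by convexity the convergence is locally uniform. The required limit in distribution is thus $-\psi$ evaluated at a nondegenerate normal vector.

It remains to show that $\psi$ is not constant. Choose $\omega_N$ with $NK+R\le V_0(N)+1$. At this point,

$$V_0(2N)-V_0(N)-1\le NK\le V_0(N)+1,$$

so $|\Delta(\omega_N)|^2\asymp N^{\gamma-1}$. Let $v\ne0$ be a limit point of $N^{(1-\gamma)/2}\Delta(\omega_N)$. Since

$$V_\xi(N)\le V_0(N)+1-\sqrt N\xi^T\Delta(\omega_N),$$

we get $\psi(\xi)\ge\xi^Tv$ for all $\xi$, whereas $\psi(0)=0$. □

## 5 Gaussian Models

We end with examples that show how little room there is to improve these theorems.

### 5.1 Location Models

Let $\mathcal M_1$ be the family $\mathcal N(u,I)$ on $\mathbb R^k$, so that $K=\frac12|u-\hat u|^2$. Let $u:\mathbb R^d\to\mathbb R^k$ be a nonconstant polynomial map. We first show that the tail condition in Theorem 3.2 is sharp.

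**Theorem 5.1.** *Let $d\ge2$, and let $\varphi(\omega)=\chi(|\omega|)$ be a prior on $\mathbb R^d$ with $\chi$ positive, continuous and nonincreasing. The formula of Theorem 3.2(a) holds for all nonconstant polynomial maps $u$ and all $\hat u\in u(\mathbb R^d)$ if and only if all moments of $\varphi$ are finite.*

*Proof.* If all moments are finite, monotonicity of $\chi$ implies that the tails are light. Otherwise there are a positive integer $m$ and arbitrarily large $r$ with $\chi(r)\ge r^{-m}$. Take $\hat u=0$ and

$$u(\omega)=\big(\omega_1\omega_2-1,\ \ \omega_2^{2m+1}(\omega_1-1),\ \ \omega_3,\dots,\omega_d\big).$$

The fiber is the single point $(1,1,0,\dots,0)$, where the Jacobian is invertible. So the formula predicts the penalty $\frac d2\log N$.

For $r$ as above, let $\varepsilon=r^{-2m}$ and consider the set

$$r/4\le\omega_1\le r/2,\qquad|\omega_1\omega_2-1|\le\varepsilon,\qquad|\omega_j|\le\varepsilon\quad(j\ge3).$$

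It has volume $\asymp\varepsilon^{d-1}$. On it, $|u|=O(\varepsilon)$ and $\varphi\ge\varepsilon^{1/2}$. Taking $N=\lfloor\varepsilon^{-2}\rfloor$, we get $F(N,0)\le(\frac d2-\frac14)\log N+O(1)$ along a sequence. □

There is thus a trade-off among such priors. If Lin's formula holds on all nonempty fibers, then by Theorem 3.2(b) the penalty is superlogarithmic at every limit point with an empty fiber.

Next, we show that the form of the expansion in Theorem 3.1 cannot be restricted further when $P\neq0$.

**Theorem 5.2.** *Let $P(N)=\sum_{i=1}^ra_iN^{\gamma_i}$, with rational exponents $1>\gamma_1>\dots>\gamma_r>0$, real coefficients and $a_1>0$. Let $\lambda$ be any rational number and $\theta$ any positive integer. Then there are $d$ and a polynomial map $u:\mathbb R^d\to\mathbb R^3$, with $0$ in the closure of its image, such that under the standard normal prior*

$$F(N,0)=P(N)+\lambda\log N-(\theta-1)\log\log N+O(1).$$

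*Proof.* We first invert the Legendre transform. Write $\gamma=\gamma_1$. For large $N$, the quantity $x_N=P(N)-NP'(N)$ is increasing, and $x_N\asymp N^\gamma$. Define $Q$ near infinity by $Q(x_N)=P'(N)$. Differentiating gives $Q'(x_N)=-1/N$. So $Q$ is convex, and $NQ(x)+x$ takes its minimum value $P(N)$ at $x_N$.

The function $Q$ is semialgebraic, with $Q\asymp x^{1-1/\gamma}$. Its Puiseux expansion gives $-Q'\asymp Q/x$ and $Q''\asymp Q/x^2$. Also, $\sqrt{2Q}$ is a power series in $x^{-1/q}$ for some positive integer $q$. Truncate this series at a high order and add a large multiple of a still higher power. This produces a polynomial $g$ that is positive on $(0,\infty)$ and satisfies

$$\tfrac12\,g(x^{-1/q})^2=Q(x)\big(1+O(1/x)\big).$$

For $(y,z)\in\mathbb R\times\mathbb R^n$, put $x=\frac12|z|^2$ and

$$u_1=(1+x)(xy^{2q}-1),\qquad u_2=g(y^2).$$

Let $J(N)$ be the prior expectation of $e^{-N(u_1^2+u_2^2)/2}$. Fix a large $x_0$. The region $|u_1|>\frac12$ contributes $O(e^{-cN})$ to $J$. So does the region where $|u_1|\le\frac12$ and $x\le x_0$, because $y^2$ is bounded away from zero there.

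On the remaining region, use $x$ and $u_1$ as coordinates for each sign of $y$. Then

$$y^{2q}=x^{-1}\Big(1+\frac{u_1}{1+x}\Big).$$

Hence $\frac12u_2^2=Q(x)(1+O(1/x))$, which lies between $Q(x+C)$ and $Q(x-C)$ for a constant $C$. The prior measure is $\asymp x^\alpha e^{-x}\,dx\,du_1$, where $\alpha=\frac n2-2-\frac1{2q}$. Up to exponentially small terms, therefore,

$$J(N)\asymp N^{-1/2}\int_{x_0}^\infty e^{-NQ(x)-x}x^\alpha\,dx.$$

The function $NQ(x)+x$ has second derivative $\asymp1/x_N$ on $[x_N/2,2x_N]$. By convexity, it exceeds its minimum by at least $c|x-x_N|$ outside that interval. Thus

$$J(N)\asymp e^{-P(N)}N^{-\lambda_1},\qquad\lambda_1=\tfrac12-\gamma\big(\alpha+\tfrac12\big).$$

Choose $n$ so large that $\lambda_1<\lambda$, and write $\lambda-\lambda_1=l/(4j)$ with positive integers $l,j$. Take new variables $v_1,\dots,v_\theta\in\mathbb R^l$ and put $u_3=\prod_i|v_i|^{2j}$. In polar coordinates $u_3$ is a monomial, and $\langle u_3\rangle$ has threshold $(l/(2j),\theta)$. By Theorem 3.2(a), this component contributes the penalty $(\lambda-\lambda_1)\log N-(\theta-1)\log\log N+O(1)$. The integral is a product, so the two penalties add. □

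### 5.2 Mixed-Graph Models

A graph with directed and bidirected edges defines the model $\mathcal N(0,\Sigma)$ with

$$\Sigma=(I-\Lambda)^{-T}\Phi(I-\Lambda)^{-1}.$$

Here $\Lambda$ is supported on the directed edges and $I-\Lambda$ is invertible. The positive definite matrix $\Phi$ is supported on the diagonal and the bidirected edges. We use a normal prior on $\Lambda$ together with the inverse Wishart prior of Silva and Ghahramani [12]:

$$\varphi\propto(\det\Phi)^{-m}e^{-R},\qquad R=\tfrac12\|\Lambda\|_F^2+\tfrac12\operatorname{tr}\Phi^{-1}. \tag{8}$$

We take $m$ to be an integer larger than the number of free entries of $\Phi$. The factor that depends on $\Phi$ is $O((1+\|\Phi\|)^{-m})$, so the prior is proper.

The prior is also confining. Suppose $R$ is bounded and $\Sigma$ stays in a compact set of positive definite matrices. Then $\Lambda$, $\Phi^{-1}$ and $\Phi=(I-\Lambda)^T\Sigma(I-\Lambda)$ are bounded, and $\det(I-\Lambda)$ stays away from zero. So Lin's formula is correct for this prior at each fixed $\hat\Sigma$ in the model.

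Given an undirected graph $H$ on $\{1,\dots,n\}$, let $G_H$ be the mixed graph on $\{0,\dots,n\}$ with the following edges:

- $0\to i$ and $0\leftrightarrow i$ for every $i\ge1$;
- $i\leftrightarrow j$ for every pair $i,j\geq1$ that is not an edge of $H$.

We describe $\Sigma$ by the variance $\sigma=\Sigma_{00}$, the regression coefficients $\beta_i=\Sigma_{0i}/\sigma$, and the conditional covariance matrix $S$ of $(X_1,\dots,X_n)$ given $X_0$. With $x_i=\Phi_{0i}/\sqrt\sigma$, we have

$$\Phi_{00}=\sigma,\qquad\Lambda_{0i}=\beta_i-x_i/\sqrt\sigma,\qquad\Phi_{ij}=S_{ij}+x_ix_j .$$

Thus $\Omega$ is the set of pairs $(\Sigma,x)$ such that

$$S_{ij}=-x_ix_j\quad\text{for all edges } ij \text{ of } H. \tag{9}$$

Block inversion gives $\operatorname{tr}\Phi^{-1}=(1+x^TS^{-1}x)/\sigma+\operatorname{tr}S^{-1}$. Hence, for $\Sigma$ in a compact set,

$$R=\frac{x^T(I+S^{-1})x}{2\sigma}+O(1+|x|). \tag{10}$$

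First let $H$ be a triangle. Equations (9) are then those of the one-factor model with the sign reversed. Write $r_{ij}$ for the partial correlations of $\hat\Sigma$ given $X_0$. Let $\Sigma^*$ be the Gaussian maximum likelihood fit to $\hat\Sigma$ under the single constraint $S_{12}=0$, and put

$$c_*=\frac{\big(1+(S^{-1})_{33}\big)\,|S_{13}S_{23}|}{2\sigma\sqrt{S_{11}S_{22}}}\quad\text{evaluated at }\Sigma^*.$$

**Theorem 5.3.** *Let $H$ be a triangle, let the prior be (8), and suppose $|r_{12}|<\min(|r_{13}|,|r_{23}|)$. Then $c_*>0$, and*

$$F(N,\hat\Sigma)\sim\begin{cases}5\log N&\text{if }r_{12}r_{13}r_{23}<0,\\[2pt] \frac32\,c_*^{2/3}\,N^{1/3}&\text{if }r_{12}=0,\\[2pt] 2\,(c_*|r_{12}|)^{1/2}\,N^{1/2}&\text{if }r_{12}r_{13}r_{23}>0.\end{cases}$$

*For almost every true covariance matrix in the last case, the same asymptotics hold almost surely for random samples.*

*Proof.* Factor the density into the laws of $X_0$, of $(X_1,X_2)$ given $X_0$, and of $X_3$ given the rest. Minimizing over the parameters of each factor shows that, among matrices whose $(1,2)$ partial correlation is $\tau$, the least value of $K$ is

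$$\ell(\tau)=\log(1-r_{12}\tau)-\tfrac12\log(1-\tau^2)-\tfrac12\log(1-r_{12}^2).$$

The minimizer $\Sigma_\tau$ is unique and continuous in $\tau$, and $\Sigma_0=\Sigma^*$. The same formula holds for the other two pairs.

The matrix $\Sigma^*$ keeps the regression of $X_3$ on the other variables. So $S^*_{13}$ and $S^*_{23}$ have the signs of $r_{13}-r_{12}r_{23}$ and $r_{23}-r_{12}r_{13}$. These are the signs of $r_{13}$ and $r_{23}$. In particular $c_*>0$.

In the first case, (9) has two solutions $\pm x$, and the Jacobian is invertible at both. The model has ten parameters, so Theorem 3.2(a) gives $5\log N$.

In the other two cases, we claim that $\Sigma^*$ is the unique minimizer of $K$ on the closure of the model. Near $\Sigma^*$, the model is the set $\{\tau r_{13}r_{23}<0\}$, so $\Sigma^*$ lies in the closure. If $r_{12}=0$, then $\Sigma^*=\hat\Sigma$ and the claim is clear.

Now suppose $r_{12}r_{13}r_{23}>0$. Every $\Sigma$ in the closure has $S_{12}S_{13}S_{23}\le0$, so $S_{ij}r_{ij}\le0$ for some pair $ij$. The formula for $\ell$ then gives

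$$K\ge-\tfrac12\log(1-r_{ij}^2)\ge\ell(0),$$

with equality throughout only at $\Sigma^*$. This proves the claim.

It follows that $f\to0$ forces $\Sigma\to\Sigma^*$. By (9), $x_3^2=-S_{13}S_{23}/S_{12}\to\infty$, while $x_1,x_2\to0$. Then (10) gives $R\sim c_*/|\tau|$. Moreover $f\ge\ell(\tau)-\ell(0)$, with equality at $\Sigma_\tau$.

As $\tau\to0$ within the model, this lower bound is asymptotic to $\tau^2/2$ in the second case and to $|r_{12}\tau|$ in the third. Hence

$$D(\varepsilon)\sim c_*(2\varepsilon)^{-1/2}\qquad\text{and}\qquad D(\varepsilon)\sim c_*|r_{12}|\,\varepsilon^{-1},$$

respectively. Now apply (5). The last statement follows from Theorem 4.1(a). □

Theorem 3.1 shows that the penalty at a fixed $\hat u$ is always $O(N^\gamma)$ for some $\gamma<1$. Our last theorem shows that no single $\gamma$ works for all mixed graphs, even when the fiber over the estimate is almost surely nonempty.

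**Theorem 5.4.** *Let $n\ge1$, let $H$ be the path on $1,\dots,2n+2$, and let the prior be (8). Draw the samples from the normal distribution with $\sigma=1$, $\beta=0$, and $S$ block diagonal with $n+1$ blocks $\left(\begin{smallmatrix}1&1/2\\1/2&1\end{smallmatrix}\right)$.*

*(a) For every $N\ge2n+3$, the sample covariance matrix $\hat\Sigma_N$ lies in the model almost surely. Its fiber ideal has threshold $(k,1)$, where $k=\binom{2n+4}{2}$, so (1) equals $\frac k2\log N$.*

*(b) The ratio $F(N,\hat\Sigma_N)/N^{n/(n+2)}$ converges in probability to a positive constant.*

*Proof.* Almost surely, $\hat\Sigma_N$ is positive definite and all its entries $S_{i,i+1}$ are nonzero. We can then solve (9) recursively, starting from any $x_1\ne0$. Every solution has all $x_i\neq0$, and at such points $x\mapsto(x_ix_{i+1})_i$ is a submersion. Hence $u$ is a submersion along the fiber, which proves (a).

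For (b), we compute $D$ at the true distribution. Suppose $K\le\varepsilon$. Then $|x_{2j-1}x_{2j}|\asymp1$ and $|x_{2j}x_{2j+1}|=O(\sqrt\varepsilon)$. Therefore $|x_{2j+1}|\le C\sqrt\varepsilon\,|x_{2j-1}|$ for $j=1,\dots,n$. It follows that

$$|x|^2\ge|x_1x_{2n+2}|\ge c\,\varepsilon^{-n/2}.$$

Conversely, for $j=0,\dots,n$, set

$$x_{2j+1}=\varepsilon^{j/2-n/4},\qquad x_{2j+2}=-1/(2x_{2j+1}).$$

This solves (9) after the entries $S_{2j,2j+1}$ are changed from $0$ to $\frac12\sqrt\varepsilon$. So it gives a point of $\Omega$ with $K=O(\varepsilon)$ and $|x|^2\asymp\varepsilon^{-n/2}$. In particular, the true distribution lies in the closure of the model.

By (10), $D(\varepsilon)\asymp\varepsilon^{-n/2}$. Formula (5) gives $\gamma_1=n/(n+2)$, and Theorem 4.1(b) completes the proof. □

These penalties can reverse a model choice. Let $H$ be the complete graph on four vertices, so that $G_H$ has 13 parameters. Suppose the true matrix has $S_{14}S_{24}S_{34}\ne0$ and $S_{12}=S_{13}=S_{23}=0$. Then (9) has no solution, but letting $x_4\to\infty$ shows that the matrix lies in the closure of the model.

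Compare $G_H$ with the full Gaussian model, which has 15 parameters and to which we give an inverse Wishart prior. The two values of $\log L_0$ differ by $O_p(1)$, so the BIC selects $G_H$ with probability tending to one. By Theorems 3.1(b) and 4.1(b), the log Bayes factor in favor of the full model grows like a positive power of $N$.
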